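# An exact law of the logarithm for weighted nearest neighbor regression with functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data with covariates in a semi-metric space and responses in a separable Hilbert space, Lian (2011) bounded the error of the weighted nearest neighbor estimate at a point where the bounded regression function is Hölder continuous. His almost sure variance term $(\log n)^{1/2}\|v\|_2$ requires a noise moment of order $r>2$ and a summability condition on the weights $v$. We remove the summability condition, weaken the moment condition to $E\|\epsilon\|^2\log^+\|\epsilon\|<\infty$, and obtain the bound simultaneously for all nonincreasing weights. For noise independent of the covariate we find the exact constant: the supremum over these weights of the normalized variance term tends almost surely to $\tau/\sqrt2$, where $\tau^2$ is the largest eigenvalue of the noise covariance. If, in addition, the distance from the covariate to the point has a continuous law, then neither the moment condition nor the factor $(\log n)^{1/2}$ can be improved, even over deterministic weights. The upper bound extends to Fréchet means in 2-uniformly convex metric spaces, under a Hölder condition on the excess risk and a uniform bound on the noise tails.

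## 1. Introduction

Consider an i.i.d. sequence $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ with covariates in a semi-metric space $(\mathcal F,d)$, and fix $x\in\mathcal F$. A weighted nearest neighbor estimate of the regression function $m(x)$ gives weight $v_j$ to the response of the $j$-th nearest neighbor of $x$, where $v_1\ge\dots\ge v_n\ge0$ and $\sum_jv_j=1$.

For the model $Y=m(X)+\epsilon$ in a separable Hilbert space, with independent noise and a bounded $m$ that is $\alpha$-Hölder at $x$, Lian [14, Theorem 1] proved that
$$
\|\hat m(x)-m(x)\|=O\big(b_n+[\phi^{-1}(2k/n)]^\alpha+(\log n)^{1/2}\|v\|_2\big)\quad\text{a.s.}\tag{1.1}
$$
Here $\phi$ is the small ball probability and $b_n$ bounds the weight beyond the $k$-th neighbor. His hypotheses include $E\|\epsilon\|^r<\infty$ for some $r>2$ and
$$
\sum_n(\log n)^{(r-2)/2}(\|v\|_r/\|v\|_2)^r<\infty.\tag{1.2}
$$
For the simple $k$-NN estimate, (1.2) fails for every choice of $k$ when $r\le4$. His Theorem 2 avoids (1.2) by assuming tails of order $\exp(-Ca^p)$, and has the larger factor $(\log n)^{1+1/p}$. Dependent data were treated in [15], again under summability conditions.

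More is known for scalar responses and special weights. Devroye [3] studied necessary and sufficient conditions for strong consistency, and Härdle [7] and Hall [6] proved laws of the iterated logarithm for kernel estimates. Bounds uniform in one tuning parameter were obtained by Dony and Einmahl [4] for the bandwidth, and by Kara et al. [10] for the number of neighbors of a functional covariate. We know of no earlier exact law over the whole class of nonincreasing weights, even for scalar responses.

Lian also singled out responses in a metric space as a difficult case. Rates for such responses were later obtained under entropy conditions in [18, 20]. Dimension-free bounds for empirical Fréchet means under upper curvature bounds appear in [5, 2]. The closest work in this direction is that of Schötz [21], who treats weighted means under upper curvature bounds and applies them to local constant regression. These bounds concern one prescribed weight vector at a time.

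This paper determines when (1.1) holds for all nonincreasing weights. Theorem 1 shows that $E\|\epsilon\|^2\log^+\|\epsilon\|<\infty$ suffices, with no further condition on the weights, which may even depend on the responses. It contains both theorems of [14], and we prove it for 2-uniformly convex response spaces under Assumptions 1 and 2 below. In Lian's Hilbert space model, Theorem 2 gives the exact constant. Theorem 3 shows that in this model the moment condition and the order of the bound are both optimal when $d(X,x)$ has a continuous law.

## 2. Estimation and rates of convergence

Let $(\mathcal M,\rho)$ be a complete separable geodesic space that is *2-uniformly convex*. This means that for some $\lambda\in(0,1]$, every constant speed geodesic $(\gamma_s)_{0\le s\le1}$ and every $w\in\mathcal M$ satisfy
$$
\rho^2(\gamma_s,w)\le(1-s)\rho^2(\gamma_0,w)+s\rho^2(\gamma_1,w)-\lambda s(1-s)\rho^2(\gamma_0,\gamma_1).\tag{2.1}
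$$
Hilbert spaces, and more generally Hadamard spaces, satisfy (2.1) with $\lambda=1$ [25]. Other examples are $L^p$ for $1<p\le2$ [1] and CAT(1) spaces of diameter less than $\pi/2$ [16].

Fix a version $\mu_{x'}$ of the law of $Y$ given $X=x'$, with finite second moments, and put
$$
F_{x'}(y)=\int\rho^2(y,w)\,\mu_{x'}(dw),\qquad m(x')=\arg\min_yF_{x'}(y).
$$
Order the observations by $d(X_i,x)$, breaking ties in favor of the smaller index. Among the first $n$ observations, let $Y_{n,j}$ be the response of the $j$-th nearest neighbor and $H_{n,j}$ its distance from $x$. Let $\mathcal V_n$ be the set of nonincreasing probability vectors of length $n$. For $v\in\mathcal V_n$ the estimate is
$$
\hat m_v(x)=\arg\min_y\sum_{j=1}^nv_j\rho^2(y,Y_{n,j}).
$$
Both minimizers exist and are unique; see (3.1). In a Hilbert space they are $E(Y\mid X=x')$ and $\sum_jv_jY_{n,j}$.

**Example 1.** The simple $k$-NN weights belong to $\mathcal V_n$. So do the normalized weights given by a nonnegative nonincreasing kernel, with either a fixed or a nearest neighbor bandwidth.

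**Example 2.** Every convex combination of these vectors belongs to $\mathcal V_n$. The coefficients, the kernel and the number of neighbors may all be selected from the data, for instance by cross-validation.

Smoothness is expressed through the excess risk $\Delta(x')=F_{x'}(m(x))-F_{x'}(m(x'))$.

**Assumption 1.** For some $M\ge0$ and $\alpha>0$, we have $\Delta(x')\le M^2\min\{1,d(x,x')^{2\alpha}\}$ for all $x'$.

In a Hilbert space $\Delta(x')=\|m(x')-m(x)\|^2$. Assumption 1 then holds whenever $m$ is bounded and locally $\alpha$-Hölder at $x$, as in [14].

**Assumption 2.** There is a random variable $\zeta\ge0$ with $E\zeta^2\log^+\zeta<\infty$ such that
$$
\mu_{x'}\{w:\rho(w,m(x'))>a\}\le P(\zeta>a)\quad\text{for all }x'\text{ and }a\ge0.
$$

For additive noise independent of $X$, take $\zeta=\|\epsilon\|$. A uniformly bounded conditional noise moment of any order $r>2$ is also sufficient.

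**Theorem 1.** *Under (2.1) and Assumptions 1 and 2, almost surely, for all sufficiently large $n$,*
$$
\rho(\hat m_v(x),m(x))\le C\Big\{\sum_{j>k}v_j+MH_{n,k}^\alpha+(\log n)^{1/2}\|v\|_2\Big\}
$$
*simultaneously for all $v\in\mathcal V_n$ and $1\le k\le n$. The constant $C$ depends only on $\lambda$ and on upper bounds for $M$ and $E\zeta^2$.*

The next two theorems concern the *additive model* of [14]: $\mathcal M$ is a real separable Hilbert space and $Y=m(X)+\epsilon$, with $\epsilon$ centered and independent of $X$. Write $\epsilon_{n,j}$ for the noise in $Y_{n,j}$. Put $\tau^2=\sup_{\|h\|=1}E\langle h,\epsilon\rangle^2$ and
$$
\Lambda_{n,k}=\sup\Big\{\frac{\|\sum_jv_j\epsilon_{n,j}\|}{\|v\|_2}:\ v\in\mathcal V_n,\ v_j=0\text{ for }j>k\Big\}.
$$

**Theorem 2.** *In the additive model, suppose $E\|\epsilon\|^2\log^+\|\epsilon\|<\infty$. Then, for every law of $X$,*
$$
\max_{1\le k\le n}\Big|\Lambda_{n,k}-\tau\big(\tfrac12\log k\big)^{1/2}\Big|=o\big((\log n)^{1/2}\big)\quad\text{a.s.}
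$$
*In particular,*
$$
\lim_{n\to\infty}\ \sup_{v\in\mathcal V_n}\frac{\|\sum_jv_j\epsilon_{n,j}\|}{(\log n)^{1/2}\|v\|_2}=\frac{\tau}{\sqrt2}\quad\text{a.s.}
$$

Fixing the weights in advance does not, in general, allow a weaker moment condition or a smaller order.

**Theorem 3.** *There is a deterministic sequence $v_n\in\mathcal V_n$, supported on the first $\lceil n^{1/4}\rceil$ neighbors and with $\|v_n\|_2=O(1/\log n)$, that has the following property. In every additive model in which $d(X,x)$ has a continuous distribution function,*
$$
\limsup_{n\to\infty}\frac{\|\sum_jv_{nj}\epsilon_{n,j}\|}{(\log n)^{1/2}\|v_n\|_2}
$$
*is almost surely at least $\tau/11$ if $E\|\epsilon\|^2\log^+\|\epsilon\|<\infty$, and is almost surely infinite otherwise.*

To compare with (1.1), let $\phi(h)=P(d(X,x)\le h)$ and $\phi^{-1}(s)=\inf\{h\ge0:\phi(h)\ge s\}$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $40\log\log n\le k\le n/2$, and let $v\in\mathcal V_n$ satisfy $\sum_{j>k}v_j=O(b_n)$ a.s. Both $k$ and $v$ may depend on all the data. Then*
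$$
\rho(\hat m_v(x),m(x))=O\big(b_n+[\phi^{-1}(2k/n)]^\alpha+(\log n)^{1/2}\|v\|_2\big)\quad\text{a.s.}
$$

For weights comparable to the simple $k$-NN weights, the same method gives the iterated logarithm that is familiar from the scalar case.

**Proposition 1.** *In addition to the hypotheses of Theorem 1, suppose $E\zeta^r<\infty$ for some $r>2$, and let $\beta>2/(r-2)$. Almost surely, for all large $n$,*
$$
\rho(\hat m_v(x),m(x))\le C\{MH_{n,k}^\alpha+v_1(k\log\log n)^{1/2}\}
$$
*for all $(\log n)^\beta\le k\le n$ and all $v\in\mathcal V_n$ supported on the first $k$ neighbors.*

**Remark 1.** Corollary 1 removes (1.2) from Theorem 1 of [14], and lowers the exponent $1+1/p$ in Theorem 2 of [14] to $1/2$. Conversely, the weights in Theorem 3 satisfy Assumption 2 of [14] with $k=\lceil n^{1/4}\rceil$ and $b_n=0$. Take $m=0$, $\alpha=1$ and $d(X,x)$ uniform on $[0,1]$. The bias terms in (1.1) are then $o(\|v_n\|_2)$. For these weights, (1.1) therefore holds if and only if $E\|\epsilon\|^2\log^+\|\epsilon\|<\infty$.

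**Remark 2.** Outside Hilbert spaces, Assumption 1 can be checked as follows. Put $\delta=\rho(m(x'),m(x))$. The triangle inequality gives $\Delta(x')\le\delta^2+2\delta E\zeta$, so it suffices that $m$ be bounded and $2\alpha$-Hölder at $x$.

In a Hadamard space it also suffices that the Wasserstein distance $\mathcal W_1=\mathcal W_1(\mu_x,\mu_{x'})$ be at most $M\min\{1,d(x,x')^\alpha\}$. Indeed, $w\mapsto\rho^2(m(x),w)-\rho^2(m(x'),w)$ is $2\delta$-Lipschitz by the quadruple inequality [25], and its $\mu_x$-integral is at most $-\delta^2$. Hence $\Delta(x')\le2\delta\mathcal W_1-\delta^2\le\mathcal W_1^2$.

## 3. Proofs

The constants $C,c>0$ may change from line to line. We write $N=2^\nu$, and $\mathcal N_K$ for the set of indices of the $K$ nearest neighbors among $X_1,\dots,X_N$. We begin with two standard facts about the covariates; see [3] for related blocking arguments.

**Lemma 1.** *The following hold almost surely.*

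*(i) For all large $\nu$ and all $24\log\nu\le K\le N$, at least $K/4$ elements of $\mathcal N_K$ are at most $N/2$.*

*(ii) For all large $n$ and all $40\log\log n\le k\le n/2$, we have $H_{n,k}\le\phi^{-1}(2k/n)$.*

*Proof.* (i) With random tie breaking the count is hypergeometric with mean $K/2$, and favoring small indices can only increase it. By Hoeffding's inequality [8] it is below $K/4$ with probability at most $e^{-K/8}$. The sum over $K$ is $O(\nu^{-3})$, so the Borel–Cantelli lemma applies.

(ii) Put $n_j=\lceil1.1^j\rceil$, and suppose $n_j\le n<n_{j+1}$ and $n_l\le k<n_{l+1}$. For large $n$ we have $l\le j$ and $n_{l+1}\ge36\log j$. The number of $i\le n_j$ with $d(X_i,x)\le\phi^{-1}(2n_l/n_{j+1})$ is binomial with mean at least $2n_ln_j/n_{j+1}\ge1.5\,n_{l+1}$. By Chernoff's bound it is below $n_{l+1}$ with probability at most $e^{-n_{l+1}/12}\le j^{-3}$. These bounds are summable over $l\le j$ and $j$. Outside the exceptional events, $H_{n,k}\le\phi^{-1}(2n_l/n_{j+1})\le\phi^{-1}(2k/n)$. ∎

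We also use a standard consequence of strong concavity. Let $G$ be continuous and bounded above on a nonempty closed convex subset of $\mathcal M$. Suppose that for some $a>0$, along all geodesics in that set,
$$
G(\gamma_s)\ge(1-s)G(\gamma_0)+sG(\gamma_1)+as(1-s)\rho^2(\gamma_0,\gamma_1).
$$
Then $G$ has a unique maximizer $z$, and
$$
G(y)\le G(z)-a\rho^2(y,z).\tag{3.1}
$$
Indeed, taking $s=1/2$ shows that maximizing sequences are Cauchy, and letting $s\to0$ with $\gamma_0=z$ gives (3.1). For random $G$, the maximizer is measurable, being a limit of near maximizers chosen from a countable dense set.

Until the end of the proof of Proposition 1 we condition on the whole covariate sequence. The $Y_i$ are then independent with laws $\mu_{X_i}$. Put
$$
o=m(x),\qquad \ell_i(y)=\rho^2(o,Y_i)-\rho^2(y,Y_i),\qquad \xi_i=2(\rho(o,Y_i)+1).
$$
For $0<t\le1$ let $\mathbb B_t$ be the closed ball of radius $t$ about $o$, which is convex. On $\mathbb B_t$ the function $\ell_i$ is concave and $\xi_i$-Lipschitz, and $\ell_i(o)=0$.

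By (3.1) and Assumption 1, $\rho(m(X_i),o)\le M\lambda^{-1/2}$. So each $\xi_i$ is stochastically dominated by $\xi^*=2(\zeta+M\lambda^{-1/2}+1)$. With $\sigma^2=E\xi^{*2}$, we have
$$
E\ell_i(y)\le c_i:=\min\{\Delta(X_i),\sigma t\},\qquad y\in\mathbb B_t.
$$
For a finitely supported nonnegative vector $u$ and a finite index set $A$, define
$$
Z_t(u)=\frac1t\sup_{y\in\mathbb B_t}\sum_iu_i(\ell_i(y)-c_i),\qquad J(A,L)=\sum_{i\in A}\xi_iI\{\xi_i>L\}.
$$
Write $Z_t(A)=Z_t(I_A)$. The functional $Z_t$ is subadditive and positively homogeneous.

The next lemma takes the place of an inner product. Its first step is the usual analysis of the follow-the-regularized-leader algorithm [22]. The use of such deterministic inequalities to prove tail bounds is developed in [19].

**Lemma 2.** *For every finite $A$ and $L>0$,*
$$
E\exp\Big\{\frac{Z_t(A)-J(A,L)}{L}\Big\}\le\exp\Big\{\frac1{4\lambda}+\frac{9\sigma^2\,\#A}{L^2}\Big\}.
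$$

*Proof.* Relabel $A$ as $\{1,\dots,q\}$. Put $f_i=\ell_iI\{\xi_i\le L\}/(tL)$ and $a_i=\xi_iI\{\xi_i\le L\}/L$. On $\mathbb B_t$, the function $f_i$ is concave and $(a_i/t)$-Lipschitz, and $|f_i|\le a_i\le1$. Let $z_j$ maximize
$$
G_j(y)=\sum_{i\le j}f_i(y)-\frac{\rho^2(y,o)}{4\lambda t^2}
$$
over $\mathbb B_t$, so that $z_0=o$. Set $g_j=f_j(z_{j-1})+a_j^2$. For $y\in\mathbb B_t$ and $s=\rho(y,z_{j-1})/t$, inequality (3.1) gives
$$
G_j(y)\le G_{j-1}(z_{j-1})-s^2/4+f_j(z_{j-1})+a_js\le G_{j-1}(z_{j-1})+g_j.
$$
By induction, $\sup_{\mathbb B_t}\sum_if_i\le1/(4\lambda)+\sum_jg_j$. Therefore
$$
\frac{Z_t(A)-J(A,L)}{L}\le\frac1{4\lambda}+\sum_j\Big(g_j-\frac{c_j}{tL}\Big).
$$
Since $|g_j|\le2a_j\le2$, we have $e^{g_j}\le1+g_j+2g_j^2\le1+f_j(z_{j-1})+9a_j^2$. For fixed $y\in\mathbb B_t$,
$$
Ef_j(y)\le\frac{c_j}{tL}+\frac{E\xi_j^2I\{\xi_j>L\}}{L^2}.
$$
As $z_{j-1}$ depends only on $Y_1,\dots,Y_{j-1}$, it follows that
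$$
E(e^{g_j}\mid Y_1,\dots,Y_{j-1})\le\exp\{c_j/(tL)+9\sigma^2/L^2\}.
$$
Successive conditioning completes the proof. ∎

For $v\in\mathcal V_n$, let $u=u(n,v)$ list the same weights by observation. Thus $u_i=v_j$ if $X_i$ is the $j$-th nearest neighbor among the first $n$, and $u_i=0$ for $i>n$. The following bound is uniform in both $n$ and $v$. Its proof uses chaining with a truncation level that changes along the chain, in the manner of Ossiander [17].

**Lemma 3.** *Let $\mathcal S$ be a set of $K=2^\kappa$ indices, and fix $t$ and $L$. There is a variable $W\ge0$, depending only on $(Y_i)_{i\in\mathcal S}$, such that $Ee^{W/7}\le\exp\{C(1+K/L^2)\}$ and*
$$
Z_t(uI_{\mathcal S})\le\big(\max_{i\in\mathcal S}u_i\big)\{J(\mathcal S,L)+LW\}
$$
*for all $n$ and $v\in\mathcal V_n$. Here $C$ depends only on $\lambda$ and $\sigma$.*

*Proof.* Let $p(i)$ and $q(i)$ be the ranks of $i$ within $\mathcal S$ by index and by distance. Every level set $\{i\in\mathcal S:u_i>h\}$, $h\ge0$, has the form
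$$
A(a,b)=\{i\in\mathcal S:p(i)\le a,\ q(i)\le b\},\qquad a,b\in\{0,\dots,K\}.
$$
The vector $uI_{\mathcal S}$ is the integral over $h$ of the indicators of its level sets. It therefore suffices to prove $Z_t(A)\le J(\mathcal S,L)+LW$ for every $A=A(a,b)$.

For $0\le s\le\kappa$, round $a,b$ down to multiples $a_s,b_s$ of $K2^{-s}$. Put $A_s=A(a_s,b_s)$, $A_{-1}=\emptyset$, $B_s=A_s\setminus A_{s-1}$ and
$$
\Gamma_s=\{i\in\mathcal S:\ a_s<p(i)\le a_s+K2^{-s}\ \text{ or }\ b_s<q(i)\le b_s+K2^{-s}\}.
$$
The sets $B_s$ partition $A$, and $A\setminus A_s\subset\Gamma_s$. We have $\#\Gamma_s\le2K2^{-s}$ and $\#B_s\le4K2^{-s}$. As $(a,b)$ varies, the pair $(B_s,\Gamma_s)$ takes at most $4^{s+1}$ values. Let $L_s=L2^{-s/2}$ and, taking maxima over these values, set
$$
U_s=\max\frac{(Z_t(B_s)-J(B_s,L_s))_+}{L_s},\qquad V_s=\max\#\{i\in\Gamma_s:\xi_i>L_{s+1}\}.
$$
Lemma 2 and the bound $P(\xi_i>L_{s+1})\le\sigma^2/L_{s+1}^2$ give
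$$
Ee^{U_s}\le1+4^{s+1}e^{1/(4\lambda)+36\sigma^2K/L^2},\qquad Ee^{V_s}\le4^{s+1}e^{4(e-1)\sigma^2K/L^2}.
$$

Suppose $i\in B_{s'}$ and $L_{s'}<\xi_i\le L$. Then $L_{s+1}<\xi_i\le L_s$ for some $s<s'$, and $i\in A\setminus A_s\subset\Gamma_s$. Hence
$$
\sum_sJ(B_s,L_s)\le J(\mathcal S,L)+\sum_sL_sV_s.
$$
By subadditivity, the required bound on $Z_t(A)$ holds with $W=\sum_s2^{-s/2}(U_s+V_s)$. Finally, $2\sum_s2^{-s/2}<7$, so Hölder's inequality yields
$$
\log Ee^{W/7}\le C\sum_s2^{-s/2}(1+s+K/L^2)\le C(1+K/L^2).\qquad∎
$$

*Proof of Theorem 1.* Let $N/2<n\le N$ and $\mathcal T_\nu=\{1,1/2,\dots,2^{-\nu}\}$. We first separate the bias from the variance.

Write $R=\rho(\hat m_v(x),o)$. By (3.1), $\sum_iu_i\ell_i(\hat m_v(x))\ge\lambda R^2$. If $R>t$, let $y$ be the point at distance $t$ from $o$ on the geodesic to $\hat m_v(x)$. Concavity gives $\sum_iu_i\ell_i(y)\ge\lambda tR$. In all cases, therefore,
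$$
R\le t+\lambda^{-1}\Big\{Z_t(u)_++\sum_iu_ic_i/t\Big\}.
$$
Take the smallest $t\in\mathcal T_\nu$ with $t\ge\min\{1,MH_{n,k}^\alpha\}$. Since $1/N\le v_1$, we have $t\le2MH_{n,k}^\alpha+v_1$. Also, $c_i/t\le\sigma$ for all $i$, and $c_i/t\le(1+\sigma)MH_{n,k}^\alpha$ for the $k$ nearest neighbors. Thus
$$
R\le C\Big\{\sum_{j>k}v_j+MH_{n,k}^\alpha+v_1+\max_{t\in\mathcal T_\nu}Z_t(u)_+\Big\}.\tag{3.2}
$$

Let $K_0=2^{\kappa_0}$ lie in $[24\log\nu,48\log\nu)$. Split $\{1,\dots,N\}$ into $\mathcal N_{K_0}$ and the shells $\mathcal S_\kappa=\mathcal N_{2^{\kappa+1}}\setminus\mathcal N_{2^\kappa}$, $\kappa_0\le\kappa<\nu$. Let $W_{\kappa,t}$ be the variable of Lemma 3 for $\mathcal S_\kappa$ and $L=2^{\kappa/2}$. The claims of Steps 1–3 hold almost surely for all large $\nu$, by the Borel–Cantelli lemma.

*Step 1:* $\sum_{i\in\mathcal N_{K_0}}\xi_i\le2\sqrt\nu$.

For large $\nu$ this can fail only if one term exceeds $\sqrt\nu$ or two terms exceed $\nu^{1/3}$. The probability of that is at most
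$$
48(\log\nu)P(\xi^{*2}>\nu)+K_0^2\sigma^4\nu^{-4/3},
$$
which is summable because $E\xi^{*2}\log\xi^*<\infty$.

*Step 2:* $\sum_\kappa2^{-\kappa/2}J(\mathcal S_\kappa,2^{\kappa/2})\le\sqrt{2\nu}$.

The shell $\mathcal S_\kappa$ consists of the neighbors of rank $j\in(2^\kappa,2^{\kappa+1}]$. For every $\nu$, the left side is therefore stochastically dominated by $\sqrt2\,T$, where
$$
T=\sum_{j\ge1}j^{-1/2}\xi_j^*I\{2\xi_j^{*2}>j\}
$$
and the $\xi_j^*$ are independent copies of $\xi^*$. Summing over $j$ inside the expectation gives
$$
ET\le2\sqrt2\,\sigma^2,\qquad\operatorname{Var}T\le E\big[\xi^{*2}\{1+\log(2\xi^{*2})\}\big]<\infty.
$$
Hence $\sum_\nu P(T^2>\nu)\le ET^2<\infty$.

*Step 3:* $\max_{t\in\mathcal T_\nu}\sum_\kappa W_{\kappa,t}^2\le C\nu$.

For fixed $t$, the sum has at most $\nu$ independent terms. By Lemma 3, their moments of each order are uniformly bounded. So the sum has mean $O(\nu)$ and, by the Marcinkiewicz–Zygmund inequality, sixth central moment $O(\nu^3)$. For a suitable $C$ it exceeds $C\nu$ with probability $O(\nu^{-3})$. A union bound over the $\nu+1$ values of $t$ leaves a summable sequence.

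*Step 4:* We combine these bounds, none of which involves $n$ or $v$.

By Lemma 1(i), at least $2^{\kappa-2}$ of the first $N/2$ observations precede every member of $\mathcal S_\kappa$ in the distance order. Hence $u_i\le v_{2^{\kappa-2}}$ on $\mathcal S_\kappa$. Monotonicity gives $2^{l-1}v_{2^l}^2\le\sum_{2^{l-1}<j\le2^l}v_j^2$, so
$$
\sum_\kappa2^\kappa v_{2^{\kappa-2}}^2\le8\|v\|_2^2.
$$
Lemma 3, the Cauchy–Schwarz inequality and Steps 1–3 now show that, for all $t\in\mathcal T_\nu$,
$$
Z_t(u)\le2\sqrt\nu\,v_1+\sum_\kappa2^{\kappa/2}v_{2^{\kappa-2}}\big\{2^{-\kappa/2}J(\mathcal S_\kappa,2^{\kappa/2})+W_{\kappa,t}\big\}\le C\sqrt\nu\,\|v\|_2.
$$
Substitute this in (3.2), and use $v_1\le\|v\|_2$ and $\nu\le C\log n$. The final constant depends only on $\lambda$ and an upper bound for $\sigma$. ∎

*Proof of Corollary 1.* Combine Theorem 1 with Lemma 1(ii). ∎

*Proof of Proposition 1.* Let $N/2<n\le N$. Let $K$ be the smallest power of two that is at least $\min\{4k,N\}$, so that $c\nu^\beta\le K\le8k$. By Lemma 1(i), $u$ is supported on $\mathcal N_K$ for large $\nu$. Apply Lemma 3 to $\mathcal N_K$ with $L=(K/\log\nu)^{1/2}$. For a suitable $C$,
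$$
P(W>C\log\nu)\le\nu^{-4},\qquad P(J(\mathcal N_K,L)>0)\le CK^{1-r/2}(\log\nu)^{r/2}.
$$
Sum the first bound over the at most $(\nu+1)^2$ pairs $(K,t)$, and the second over dyadic $K\ge c\nu^\beta$. Both results are summable in $\nu$, since $\beta(r/2-1)>1$. So eventually $Z_t(u)\le Cv_1(K\log\nu)^{1/2}$ in all these cases, and (3.2) applies. ∎

*Proof of Theorem 2.* Put $g(k)=\tau(\frac12\log k)^{1/2}$. In Steps 1–3 the noise is real and bounded. There $\Lambda_{n,k}^+$ is defined like $\Lambda_{n,k}$, with the positive part in place of the norm.

*Step 1: The second moment.* The formula obtained in this step is known from isotonic regression; see Soloff, Guntuboyina and Pitman [23]. We include a short derivation.

For fixed $n$ the $\epsilon_{n,j}$ are i.i.d. Let $S_j$ be their partial sums, with $S_0=0$. Optimizing over the scale of the weights gives the first equality in
$$
\tfrac12(\Lambda_{n,k}^+)^2=\sup_{w_1\ge\dots\ge w_k\ge0}\sum_j\big(w_j\epsilon_{n,j}-\tfrac12w_j^2\big)=\int_0^\infty\max_{0\le j\le k}(S_j-aj)\,da.
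$$
For the second, note that the sum equals $\int_0^\infty(S_{j(a)}-aj(a))\,da$ with $j(a)=\#\{i:w_i>a\}$. The smallest maximizer of $S_j-aj$ is nonincreasing in $a$ and vanishes for large $a$. It therefore agrees almost everywhere with $j(a)$ for some admissible $w$.

Kac's formula [9, 24] states that $E\max_{0\le j\le k}R_j=\sum_{j=1}^kE(R_j)_+/j$ for a random walk started at zero with integrable i.i.d. steps. Apply it to $R_j=S_j-aj$ and integrate over $a$. This gives
$$
E(\Lambda_{n,k}^+)^2=\sum_{j=1}^k\frac{E(S_j)_+^2}{j^2}=\Big(\frac{\tau^2}{2}+o(1)\Big)\log k\qquad(k\to\infty),
$$
where the last equality follows from the central limit theorem and uniform integrability.

*Step 2: A polynomial subsequence.* Talagrand's inequality [12, Corollary 4.10] states that a convex 1-Lipschitz function of independent variables in $[-b,b]$ differs from its median by more than $s$ with probability at most $4e^{-s^2/(16b^2)}$. It applies to $\Lambda_{n,k}^+$, and shows also that the median is within $C$ of the $L^2$ norm.

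Let $D_n=\max_{k\le n}|\Lambda_{n,k}^+-g(k)|$ and fix $\eta>0$. Both $\Lambda_{n,k}^+$ and $g(k)$ are nondecreasing in $k$. It therefore suffices to control $k=\lceil n^{i/q}\rceil$, $0\le i\le q$, for a large fixed $q$. Together with Step 1 this gives
$$
P\big(D_n>\eta(\log n)^{1/2}\big)\le Cn^{-c}.
$$
Choose an integer $p>1/c$ and put $n_i=i^p$. Almost surely, $D_{n_i}\le\eta(\log n_i)^{1/2}$ for all large $i$.

*Step 3: Interpolation.* Let $\delta=1/(3p)$. We claim that almost surely, for all large $n$,
$$
\Lambda_{n,k}^+\le\Lambda_{n',\min\{k,n'\}}^++C\qquad\text{whenever }n-n^{1-2\delta}\le n'\le n,\ k\le n.\tag{3.3}
$$
Call an index in $(n',n]$ new. The weights of the other observations form a nonincreasing vector with at most $k$ nonzero entries and norm at most $\|v\|_2$. It is thus enough to bound the contribution of the new observations by $C\|v\|_2$.

Let $r_j$ be the number of new indices among the $j$ nearest neighbors at time $n$, and let $S_j'$ be the sum of their noises. The tie rule can only decrease $r_j$ compared with random tie breaking. For integers $q\ge1$, therefore,
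$$
P(r_j\ge q)\le\binom jq n^{-2\delta q}\le(ejn^{-2\delta}/q)^q.
$$
For $q=\lceil ejn^{-\delta}+4/\delta\rceil$ this is at most $n^{-4}$. Given the covariates, Hoeffding's inequality yields $|S_j'|\le C(r_j\log n)^{1/2}$ outside an event of probability $n^{-4}$. These probabilities are summable over $j$, $n'$ and $n$. Using also $|S_j'|\le Cr_j$ for $j\le n^\delta$, we obtain, eventually,
$$
|S_j'|\le C\{1+(jn^{-\delta}\log n)^{1/2}\}\qquad(j\le n).
$$
With $v_{n+1}=0$, summation by parts bounds the new contribution by
$$
\sum_j(v_j-v_{j+1})|S_j'|\le Cv_1+C(n^{-\delta}\log n)^{1/2}\sum_j\frac{v_j}{\sqrt j}\le C\|v\|_2,
$$
because $\sum_jv_j/\sqrt j\le(1+\log n)^{1/2}\|v\|_2$. This proves (3.3).

For large $i$ and $n_i\le n\le n_{i+1}$, two applications of (3.3) give
$$
\Lambda_{n_{i+1},k}^+-C\le\Lambda_{n,k}^+\le\Lambda_{n_i,\min\{k,n_i\}}^++C.
$$
Hence $\limsup D_n/(\log n)^{1/2}\le\eta$. Since $\eta$ is arbitrary, $D_n=o((\log n)^{1/2})$ a.s.

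*Step 4: General noise.* Suppose first that $\epsilon$ takes finitely many values. Choose a finite set $\mathcal E$ of unit vectors that contains a leading eigenvector of the covariance and satisfies $\max_{h\in\mathcal E}\langle h,z\rangle\ge(1-\eta)\|z\|$ on the span of those values. Write $\Lambda_{n,k}^+(h)$ for the quantity associated with $\langle h,\epsilon\rangle$. Then
$$
\max_{h\in\mathcal E}\Lambda_{n,k}^+(h)\le\Lambda_{n,k}\le(1-\eta)^{-1}\max_{h\in\mathcal E}\Lambda_{n,k}^+(h).
$$
Applying Step 3 to each $h$ and letting $\eta\to0$ proves the theorem in this case.

In general, write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ is a centered function of $\epsilon$ with finitely many values and $E\|\epsilon''\|^2\le\eta^2$. Apply Theorem 1 to the responses $\epsilon_i''/\eta$, with $M=0$, $\lambda=1$ and $k=n$. It shows that, eventually, replacing $\epsilon$ by $\epsilon'$ changes every $\Lambda_{n,k}$ by at most $C\eta(\log n)^{1/2}$, with an absolute constant $C$. The replacement changes $\tau$ by at most $\eta$. Let $\eta\to0$ along a sequence. ∎

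*Proof of Theorem 3.* For large $\nu$ let $I_\nu=\{\kappa\in\mathbb N:\nu^2\le2^\kappa\le N^{1/4}\}$. Its cardinality $q_\nu$ satisfies $q_\nu\le\nu/4$ and $q_\nu\sim\nu/4$. For each nonempty $\omega\subset I_\nu$ define the nonincreasing vector
$$
w_j^\omega=\sum_{\kappa\in\omega}2^{-\kappa/2}I\{j\le2^\kappa\}.
$$
It satisfies
$$
\|w^\omega\|_2^2=\sum_{\kappa,\kappa'\in\omega}2^{-|\kappa-\kappa'|/2}\le6q_\nu.
$$
There are fewer than $N^{1/4}$ such vectors. Normalize them to sum to one, and use them in turn at $n=N+1,N+2,\dots$. At all other times use the simple $\lceil n^{1/4}\rceil$-NN weights. Each normalized $w^\omega$ is a mixture of simple $k$-NN weights with $k\ge\nu^2$, so $\|v_n\|_2=O(1/\log n)$.

The probability that some $X_n$ with $N<n\le N+N^{1/4}$ enters the set of the $\lfloor N^{1/4}\rfloor$ nearest neighbors is at most $N^{-1/2}$. This is summable in $\nu$. The upper limit in the theorem is therefore almost surely at least $\limsup_\nu Q_\nu/(\log N)^{1/2}$, where
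$$
Q_\nu=\max_\omega\frac{\|\sum_jw_j^\omega\epsilon_{N,j}\|}{\|w^\omega\|_2}.
$$

*Step 1: Finite moment.* Let $h$ be a leading unit eigenvector of the covariance, and put
$$
G_\nu=\sum_{\kappa\in I_\nu}2^{-\kappa/2}\Big(\sum_{j\le2^\kappa}\langle h,\epsilon_{N,j}\rangle\Big)_+.
$$
Choosing for $\omega$ the set of positive terms gives $Q_\nu\ge G_\nu/(6q_\nu)^{1/2}$. By the central limit theorem and uniform integrability, $EG_\nu/q_\nu\to\tau/\sqrt{2\pi}$. By the Efron–Stein inequality, $\operatorname{Var}G_\nu\le\tau^2\|w^{I_\nu}\|_2^2\le6\tau^2q_\nu$. Thus $G_\nu/q_\nu\to\tau/\sqrt{2\pi}$ in probability, and almost surely along a subsequence. The upper limit is consequently at least $\tau(48\pi\log2)^{-1/2}\ge\tau/11$.

*Step 2: Infinite moment.* By the hypergeometric bound used in Lemma 1(i), the following holds almost surely for all large $\nu$. For each $\kappa\in I_\nu$, the set $\mathcal N_{2^\kappa}\setminus\mathcal N_{2^{\kappa-1}}$ contains at least $2^{\kappa-3}$ indices greater than $N/2$. Condition on a covariate sequence with this property.

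The quantity $Q_\nu$ is a seminorm of $(\epsilon_1,\dots,\epsilon_N)$. On a vector whose only nonzero entry is $z$, at an index in $\mathcal N_{2^\kappa}$ with $\kappa\in I_\nu$, its value is at least $2^{-\kappa/2}\|z\|$. We use Lévy's inequality [13, Proposition 2.3], which states that
$$
P\big(\max_i\|z_i\|>a\big)\le2P\Big(\Big\|\sum_iz_i\Big\|>a\Big)
$$
for independent symmetric vectors in a separable Banach space.

Fix $R>0$, let $\tilde\epsilon$ be the difference of two independent copies of $\epsilon$, and put $\Xi=\|\tilde\epsilon\|^2/(4R^2)$. Symmetrizing the noises with indices in $(N/2,N]$, and then applying Lévy's inequality, gives
$$
P(Q_\nu>R\sqrt\nu\mid\epsilon_1,\dots,\epsilon_{N/2})\ge\tfrac14(1-e^{-p_\nu}),\qquad p_\nu=\sum_{\kappa\in I_\nu}2^{\kappa-3}P(\Xi>\nu2^\kappa).
$$
Let $z$ be large and $4\log_2z\le\nu\le(z/2)^{1/3}$. The integer $\kappa$ with $z/(2\nu)\le2^\kappa<z/\nu$ then belongs to $I_\nu$. Hence
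$$
\sum_\nu\sum_{\kappa\in I_\nu}2^{\kappa-3}I\{z>\nu2^\kappa\}\ \ge\sum_{4\log_2z\le\nu\le(z/2)^{1/3}}\frac z{16\nu}\ \ge\ cz\log z.
$$
Since $E\|\epsilon\|^2\log^+\|\epsilon\|=\infty$, also $E\,\Xi\log^+\Xi=\infty$. So $\sum_\nu p_\nu=\infty$, and hence $\sum_\nu(1-e^{-p_\nu})=\infty$. By the conditional Borel–Cantelli lemma, almost surely $Q_\nu>R\sqrt\nu$ infinitely often. As $R$ is arbitrary, the upper limit is infinite. ∎

## 4. Discussion

The logarithm in (1.1) comes from the number of dyadic scales over which nonincreasing weights can spread. The proof of Theorem 1 treats all sample sizes in $(N/2,N]$ at once, so the exceptional probabilities need only be summable along powers of two. This is why (1.2) is not needed. Monotonicity cannot be dropped from the simultaneous bound. For nondegenerate real noise with finite variance, weights proportional to $(\epsilon_{n,j})_+$ make $\sum_jv_j\epsilon_{n,j}/\|v\|_2$ of order $\sqrt n$.

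All our results concern independent observations and a fixed point $x$. The exact constant is proved only in the additive Hilbert space model, and its form for curved response spaces remains to be found. Under the moment and continuity conditions of Theorems 2 and 3, the largest upper limit attainable by deterministic weights lies between $\tau/11$ and $\tau/\sqrt2$. We have not determined its value.
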